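# The Price of Limited Sharing in Multirobot Coverage of Deep Linear Modular Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering a building with $m$ robots in minimum time is a multi-Traveling Salesperson Problem (mTSP). Many buildings are *linear modular environments*, namely sequences of modules, like floors. Such an environment is *deep* if touring one module takes much less time than reaching the last one. Salaris, Riva, and Amigoni showed that, in deep environments with one doorway per module, almost nothing is lost by giving each module to a single robot.

In this paper, we allow any number of doorways and ask how much time is lost when at most $q$ robots may take part in covering each module. In the deep limit, we prove that the worst-case loss is exactly the factor
$$\Big(1-\frac pm\Big(1-\frac1p\Big)^p\Big)^{-1},\qquad p=m-q+1 .$$
For $q=1$, this is $4/3$ with two robots and tends to $e/(e-1)$ for large teams. Two doorways per module already produce the worst case.

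We also present two polynomial-time algorithms for any number of robots and doorways. In the deep limit, the first has approximation factor below $2.056$ and never shares a module, and the second has factor $9/5+\varepsilon$ for any fixed $\varepsilon>0$. The guarantee previously available for these environments was that for generic ones, about $\frac52-\frac1m$.

## 1 Introduction

Robots that clean or inspect a building have to visit all its locations, and their task ends when the last robot is back at the depot. Minimizing this time, the *makespan*, is the NP-hard *multi-Traveling Salesperson Problem* (*mTSP*). In generic environments, the algorithm of Frederickson, Hecht, and Kim [9] has approximation factor $\frac52-\frac1m$ for $m$ robots.

Salaris, Riva, and Amigoni [15] considered *linear modular environments*, in which modules are attached to a single staircase or corridor, each through one doorway. Their shape index $\delta$ is the time needed to tour the largest module divided by the time needed to reach the last one. They proved that some *integer solution*, which gives each robot a block of consecutive modules, is within a factor $1+\delta/2$ of the optimum. With one doorway, therefore, cooperation inside modules becomes worthless as $\delta\to0$.

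In this paper, we ask *how many robots must cooperate inside a module when modules have several doorways, and what is lost if fewer do*. Limited cooperation is desirable, because robots working in the same module have to coordinate. One might expect it to remain free, since any single module is negligible in a deep environment. However, with several doorways, robots can cross a module along different routes and cover it on their way. We determine exactly how much this is worth as $\delta\to0$.

The contributions of this paper are:

- a proof that some solution with at most $q$ robots per module is always within a factor $\rho(m,q)+\frac32\delta$ of the optimum, where $\rho(m,q)$ is the factor displayed in the abstract (Section 4.1),
- a matching lower bound as $\delta\to0$, for all $m$ and $q$, with only two doorways per module (Section 4.2),
- a polynomial-time algorithm that finds integer solutions within a factor $2.056+\frac94\delta$ of the optimum (Section 5.1),
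- an algorithm with factor $\frac95+\frac{20}{K}$ whenever $\delta\le 1/K^2$, whose running time is polynomial in the input size and in the integer $K$ (Section 5.2).

## 2 Related Work

The closest work is [15], from which we take modular environments, integer solutions, and the index $\delta$. It gives a $\frac32(1+\frac\delta2)$-approximation for one doorway per module, and it lists multiple doorways and non-integer solutions as directions for future work. Its analysis separates the time spent traveling from the time spent covering. Section 4.2 shows that its bound on integer solutions fails with two doorways.

For generic environments, an $\alpha$-approximation for the TSP yields factor $\alpha+1-\frac1m$ for the mTSP [9]. One can take $\alpha=\frac32$ [7], or very slightly less [12]. We know of no better published guarantee that applies to our environments with an arbitrary number of robots. On trees, there is an approximation scheme [4].

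Dividing an area among vehicles is classical in logistics, where continuous models suggest zones elongated towards the depot [14]. Our worst-case environments exhibit this effect. A different worst-case ratio, between the makespan of several tours and the length of a single tour, is studied in [5]. We are not aware of earlier bounds on the price of limiting the number of robots per module.

Related problems that minimize the *total* length have seen recent progress. In particular, [1] obtains factors $1.8833$ for Multi-Path TSP and $1.791$ for Ordered TSP. We need the special case in which all paths have the same two endpoints. Lemma 5.4 gives factor $\frac32$ for it by adding the matching step of [7] to a cheapest *$k$-path tree*. These structures and their computation with matroids are due to Balakrishnan, Magnanti, and Mirchandani [3] and to Arkin and Hassin [2], and we claim no novelty for them. Frieze [10] extended [7] in a similar way to several tours through one depot.

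The idea of making the trips to and from the depot do useful work appears in [6]. We also use the shifting technique [11] and McNaughton's wrap-around rule [13].

## 3 Problem formulation

A *linear modular environment* is a connected undirected graph $G=(V,E)$ with nonnegative rational edge lengths, whose vertices are partitioned into *modules* $V_1,\dots,V_n$. Each module induces a connected subgraph. Every remaining edge, called a *link*, joins two consecutive modules. The endpoints of links are the *doorways*, and we do not restrict their number. We picture $V_1$ at the bottom and $V_n$ at the top.

The shortest-path metric of $G$ is denoted by $t$. There are $m$ robots at a depot $d\in V_1$, and a *tour* is a closed walk from $d$.

**Problem 1 (modular mTSP).** *Choose a tour for each robot and assign each vertex to a robot whose tour contains it, so that the longest tour is as short as possible.*

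A robot *covers* the vertices assigned to it. As in [15], it may pass through other vertices without covering them. We write $\mathrm{OPT}$ for the optimal makespan. In statements about running times we assume $m\le|V|$.

**Definition ($q$-shared solution).** A solution is *$q$-shared* if the vertices of each module are assigned to at most $q$ robots. It is *integer* if it is $1$-shared and the modules covered by each robot are consecutive.

Let $\mathrm{OPT}_q$ be the least makespan of a $q$-shared solution. Let $h_i=\min_{v\in V_i}t(d,v)$, and let $t_{tsp}(i)$ be the length of a shortest closed walk inside module $i$ through all its vertices. We assume $h_n>0$ and set
$$\tau=\max_i t_{tsp}(i),\qquad \delta=\frac{\tau}{h_n}.$$
In the setting of [15], this $\delta$ is the index defined there. Since $\mathrm{OPT}\ge2h_n$, we have $\tau\le\frac\delta2\,\mathrm{OPT}$.

We use two standard facts.

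**Property 1** ([7]). *In a metric, an even number of points lying on a closed walk of length $\ell$ have a perfect matching of length at most $\ell/2$. A shortest perfect matching can be found in polynomial time.*

**Property 2** ([8]). *A minimum-weight common base of two matroids with polynomial-time independence tests, if one exists, can be found in polynomial time.*

## 4 Shared Coverage of Modules

For $1\le q\le m$, let $p=m-q+1$ and define $\rho=\rho(m,q)\ge1$ by
$$1-\frac1\rho=\frac pm\Big(1-\frac1p\Big)^p. \tag{1}$$
This section is devoted to the following result.

**Theorem 4.1.** *Let $1\le q\le m$.*

*(i) Every instance with $m$ robots satisfies*
$$\mathrm{OPT}_q\le\rho\,\mathrm{OPT}+3\tau\le\Big(\rho+\frac32\delta\Big)\mathrm{OPT}.$$
*For $q=1$, this bound is met by an integer solution.*

*(ii) For every $n\ge2$, there is an instance with $n$ identical modules, at most two doorways per module, and $\delta=\frac{2m}{n-1}$, such that $\mathrm{OPT}_q\ge(\rho-\frac1n)\,\mathrm{OPT}$.*

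Hence $\rho(m,q)$ is exactly the worst-case value of $\mathrm{OPT}_q/\mathrm{OPT}$ as $\delta\to0$.

### 4.1 Existence of Good Shared Solutions

The idea is to keep the $q-1$ optimal tours that climb highest and to redistribute the work of the other $p$ tours in blocks.

Fix an optimal solution and let $T=\mathrm{OPT}$. Number its tours by non-increasing index of the highest module they reach. We call tours $1,\dots,q-1$ *high* and the remaining $p$ tours *low*. Let $U$ be the set of vertices on the low tours and $n'$ the highest module they reach.

For $i\le n'$, let $M(i)$ be the total length of the edges traversed by the low tours, counted with multiplicity, that have both ends in $V_i\cup\dots\cup V_n$. A tour that reaches $V_i$ spends at least $h_i$ before its first visit to $V_i$ and at least $h_i$ after its last one. Any other tour contributes $0\le T-2h_i$. Therefore
$$0\le M(i)\le p\,(T-2h_i). \tag{2}$$

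**Lemma 4.2.** *For $1\le i\le j\le n'$, there is a closed walk of length at most $M(i)-M(j)+3\tau$ that contains $V_i$ and all the vertices of $U$ in modules $i,\dots,j$.*

*Proof.* If $i=j$, take a shortest closed walk through $V_i$.

Otherwise, let $X$ be the multiset of edges counted in $M(i)$ but not in $M(j)$. All of them lie within modules $i,\dots,j$. Since some low tour reaches $V_j$, the multiset $X$ contains a path from $V_i$ to $V_j$. Each vertex of $U$ in modules $i+1,\dots,j-1$ has even degree in $X$. It is also connected in $X$ to $V_i\cup V_j$, as one sees by following its tour towards the depot.

A tour traverses the links between two consecutive modules an even number of times. Thus each of $V_i$ and $V_j$ contains an even number of vertices of odd degree in $X$. In each of these two modules, add a shortest closed walk through the module and a shortest perfect matching of its odd vertices. By Property 1, this costs at most $\frac32\tau$ per module. The resulting multigraph is connected and has even degrees, and its Euler tour is the required walk. ∎

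*Proof of Theorem 4.1(i).* We hand out blocks of modules from the top. Set $j_0=n'$. For $r=1,\dots,m$ and $1\le i\le j_{r-1}$, let
$$f_r(i)=M(i)-M(j_{r-1})+\begin{cases}T&\text{if } r<q,\\ 2h_i&\text{if } r\ge q.\end{cases}$$
Let $j_r$ be the largest $i$ with $f_r(i)>\rho T$. If there is none, set $j_r=0$ and stop after this step. Since $f_r(j_{r-1})\le T$, we have $j_r<j_{r-1}$.

Robot $r$ becomes the *owner* of modules $j_r+1,\dots,j_{r-1}$ and performs the closed walk of Lemma 4.2 for this block. If $r<q$, it inserts the walk in its high tour, which passes through $V_{j_r+1}$. If $r\ge q$, it travels to the nearest vertex of $V_{j_r+1}$, performs the walk, and returns. In both cases its tour has length at most
$$f_r(j_r+1)+3\tau\le\rho T+3\tau .$$
A robot without a block keeps its high tour if it has one, and otherwise stays at the depot.

We claim that the blocks exhaust modules $1,\dots,n'$. Suppose instead that $j_m\ge1$, and put
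$$N_r=M(j_r)+p(\rho-1)T .$$
For $r<q$, the inequality $f_r(j_r)>\rho T$ says that $M(j_r)>M(j_{r-1})+(\rho-1)T$. Hence
$$N_{q-1}\ge(q-1+p)(\rho-1)T=m(\rho-1)T .$$
For $r\ge q$, the same inequality together with (2) gives
$$\rho T<T+\Big(1-\frac1p\Big)M(j_r)-M(j_{r-1}),$$
which is equivalent to $N_{r-1}<(1-\frac1p)N_r$. There are $p$ such values of $r$, and $N_m\le p\rho T$ by (2). Using (1), we obtain the contradiction
$$m(\rho-1)T\le N_{q-1}<\Big(1-\frac1p\Big)^p p\rho T=m(\rho-1)T .$$

Finally, assign each vertex of $U$ to the owner of its module, and every other vertex to a robot whose high tour contains it. Each module is covered only by robots $1,\dots,q-1$ and at most one owner, so the solution is $q$-shared. If $q=1$, then $U=V$ and the solution is integer. ∎

### 4.2 Worst-Case Environments

We consider two environments with $n\ge2$ modules. In both, each module has $2m$ distinguished vertices, called *rooms*.

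In the *chain*, a module consists of an entry, an exit, and $2m$ rooms. Each room is joined to the entry and to the exit by edges of length $\frac12$. A link of length $0$ joins the exit of each module to the entry of the next one, and the depot is the first entry. Here $\tau=2m$ and $h_n=n-1$. Robot $r$ can go up through room $2r-1$ of every module and come down through room $2r$, so $\mathrm{OPT}\le2n$.

The *grid* has $n$ rows, $2m$ columns, unit edges, and the depot in a corner of the first row. The modules are the rows and all vertices are rooms, so it models a building with $2m$ staircases. Here $\delta=(4m-2)/(n-1)$. Robot $r$ can go up column $2r-1$ and come down column $2r$, so $\mathrm{OPT}\le2n+4m-4$.

**Lemma 4.3.** *In both environments, $\mathrm{OPT}_q\ge2\rho n-2$.*

*Proof.* Take a $q$-shared solution with makespan $S$, and let $\lambda=(S+2)/2$. We show that $\lambda\ge\rho n$. Let $n=y_1\ge\dots\ge y_m$ be the highest modules reached by the tours, and set $y_{m+1}=0$.

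The length of a tour equals the number of its arrivals at rooms. By adding at most two fictitious arrivals to tour $r$, we can ensure that it has at least two arrivals in each of the modules $1,\dots,y_r$. In the chain, only module $y_r$ can lack arrivals. In the grid with $y_r>1$, only rows $1$ and $y_r$ can lack arrivals, at most one each, and the case $y_r=1$ is immediate. Every tour now has at most $2\lambda$ arrivals. In particular $\lambda\ge n$, which settles the case $p=1$. Assume from now on that $p\ge2$.

A module $i$ with $y_{j+1}<i\le y_j$ is reached by exactly the robots $1,\dots,j$. At most $q$ of them cover it, and together these arrive at all its $2m$ rooms. Each of the others has at least two arrivals there. The module therefore has at least $2w_j$ arrivals, where $w_j=m+\max\{j-q,0\}$. Counting the arrivals of robots $1,\dots,k$ gives
$$k\lambda\ \ge\ k\,y_{k+1}+\sum_{j=1}^k w_j\,(y_j-y_{j+1}).$$
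Put $x_j=\lambda-y_{j+1}$, so that $x_0=\lambda-n$ and $x_m=\lambda$. For $q\le k\le m$, summation by parts turns this inequality into
$$(p-1)\,x_k\le Z_{k-1},\qquad\text{where } Z_k=m\,x_0+\sum_{j=q}^{k}x_j .$$
Hence $Z_k=Z_{k-1}+x_k\le\frac p{p-1}Z_{k-1}$, with $Z_{q-1}=m(\lambda-n)$. It follows that
$$\lambda=x_m\le\frac{Z_{m-1}}{p-1}\le\frac mp\Big(\frac p{p-1}\Big)^p(\lambda-n).$$
By (1), this says that $(1-1/\rho)\lambda\le\lambda-n$, that is, $\lambda\ge\rho n$. ∎

*Proof of Theorem 4.1(ii).* In the chain, $\mathrm{OPT}_q\ge(\rho-\frac1n)\,2n\ge(\rho-\frac1n)\,\mathrm{OPT}$. ∎

We point out two consequences for the deep limit.

First, integer solutions and arbitrary $1$-shared solutions have the same worst-case price,
$$\rho(m,1)=\frac1{1-(1-1/m)^m}<\frac e{e-1}.$$
Requiring consecutive modules adds nothing to the worst-case cost of not sharing them.

Second, if $m\to\infty$ and $q/m\to\mu$, then
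$$\rho(m,q)\to\frac{e}{e-1+\mu}.$$
Allowing $o(m)$ robots in each module is thus asymptotically no better, in the worst case, than allowing one.

## 5 Approximation

The construction of Section 4.1 starts from an optimal solution. We now turn to solutions that can be computed in polynomial time.

### 5.1 Integer Solutions

Multiplying the bound of Theorem 4.1 by $\frac32$ would give a factor of about $2.37$ for large teams. We can do better, because the trips to the blocks are computed exactly. For $\alpha\ge1$, let
$$\rho_\alpha(m)=\frac1{1-\big(1-\frac1{\alpha m}\big)^m}<\frac1{1-e^{-1/\alpha}} .$$

**Theorem 5.1.** *Given an $\alpha$-approximation algorithm for the metric TSP, one can find in polynomial time an integer solution with makespan at most $\rho_\alpha(m)\,\mathrm{OPT}+3\alpha\tau$.*

*Proof.* For all $i\le j$, compute an approximate TSP tour of $V_i\cup\dots\cup V_j$ in the metric $t$. Define the cost of the block $[i,j]$ as the length of this tour plus $2h_i$. By dynamic programming over prefixes, partition the modules into at most $m$ blocks so as to minimize the largest cost.

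To bound the result, apply Section 4.1 with $q=1$. By Lemma 4.2, the block $[i,j]$ costs at most $2h_i+\alpha(M(i)-M(j))+3\alpha\tau$. Define the indices $j_r$ as before, now with $\rho=\rho_\alpha(m)$ and
$$f_r(i)=2h_i+\alpha\big(M(i)-M(j_{r-1})\big).$$
Every resulting block costs at most $\rho T+3\alpha\tau$, so it suffices to exclude $j_m\ge1$. In that case, (2) gives
$$\rho T<T-\frac{M(j_r)}m+\alpha\big(M(j_r)-M(j_{r-1})\big)$$
for all $r$. With $N_r=M(j_r)+m(\rho-1)T$, this reads $N_{r-1}<(1-\frac1{\alpha m})N_r$. We reach the contradiction
$$m(\rho-1)T\le N_0<\Big(1-\frac1{\alpha m}\Big)^m m\rho T=m(\rho-1)T. \qquad ∎$$

Taking $\alpha=\frac32$ [7], we obtain the following.

**Corollary 5.2.** *The modular mTSP has a $\big(\rho_{3/2}(m)+\frac94\delta\big)$-approximation algorithm that returns integer solutions, where $\rho_{3/2}(m)<2.056$.*

### 5.2 Unrestricted Solutions

We now let the robots cover vertices on their way. Call $H(v)=t(d,v)$ the *height* of $v$, and let $R=\max_vH(v)$. Define the *width* of the environment as
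$$\omega_0=\max_{u,v}\big(t(u,v)-|H(u)-H(v)|\big).$$

**Property 3.** *If $\Delta$ is the largest distance between two vertices of the same module, then $\omega_0\le2\Delta\le\tau\le\delta R$.*

Indeed, let $u\in V_i$ and $v\in V_j$ with $i\le j$. A shortest path from $d$ to $v$ contains some $w\in V_i$, so
$$t(u,v)\le\Delta+H(v)-H(w)\le2\Delta+H(v)-H(u).$$
The other two inequalities follow from the definitions.

The next theorem uses only the width, so it holds in any connected graph with a depot and $R>0$.

**Theorem 5.3.** *Let $K\ge1$ be an integer with $\omega_0\le R/K^2$. A solution with makespan at most $\big(\frac95+\frac{20}K\big)\mathrm{OPT}$ can be found in time polynomial in the input size and $K$.*

The algorithm cuts the environment into $K$ horizontal bands and covers each band with routes that cross it, losing a factor $\frac32$ in total length. Some routes may be too long for a robot that has to climb much higher. It therefore detaches part of their work, losing another factor $\frac65$, and gives that work to robots with spare time.

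Throughout, let
$$T=\mathrm{OPT},\qquad \omega=R/K^2,\qquad D=K\omega=R/K.$$
Since $T\ge2R$, we have $D\le T/(2K)$.

**Trajectories.** It is convenient to describe a route by its height over time. A *trajectory* of length $\ell$ is a piecewise linear, $1$-Lipschitz function $\eta:[0,\ell]\to[0,\infty)$ with a finite sequence of *visits*. A vertex $v$ may be visited only at a time when $\eta$ equals $H(v)$, and consecutive visits to $u$ and $v$ must be at least $t(u,v)$ apart in time. A *loop based at $x$* is a trajectory that starts and ends at height $x$.

A walk gives a trajectory of the same length, by linear interpolation of heights. Conversely, a loop based at $0$ gives a tour through its visits that is no longer than the loop.

A *vertical move* changes height at unit speed without visits. A *pause* keeps the height constant for time $\omega$ without visits. Visits to $u$ and $v$ on opposite sides of a pause are at least $|H(u)-H(v)|+\omega\ge t(u,v)$ apart in time. This justifies the following operations.

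**Property 4.** *A trajectory can be cut at any time at no cost. Two trajectories can be joined by a vertical move between their end heights and one pause. A loop can be spliced into any trajectory that passes through its base height, using two pauses.*

**Bands.** We choose *levels* $b_1=0$, $b_{K+1}=R$, and
$$b_g\in\{(g-1)D+i\omega:\ i=0,\dots,K-1\}\qquad(2\le g\le K).$$
For $1\le g\le K$, *band* $g$ is the interval of heights $[b_g,\,b_{g+1}+\omega]$. Its thickness is $D_g=b_{g+1}+\omega-b_g\le2D$. Since $b_g+\omega\le gD\le b_{g+1}$, the interiors of two bands meet only when the bands are consecutive.

Let $U_g$ be the set of vertices with
$$b_g+\omega/2\le H(v)<b_{g+1}+\omega/2,$$
where the lower bound is dropped for $g=1$. These sets partition $V$.

Add to $U_g$ two artificial points $s$ and $s'$, whose heights are the bottom and the top of the band. Let $c=t$ on $U_g$, and let $c(x,y)=|H(x)-H(y)|$ if $x$ or $y$ is artificial. Then $c$ is a metric. The only case to check is a detour between $u,v\in U_g$ through an artificial point. Through $s$ with $g=1$, the detour has length $H(u)+H(v)\ge t(u,v)$. In all other cases it has length at least $|H(u)-H(v)|+\omega\ge t(u,v)$.

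For $k\ge1$, let $C_g(k)$ be the least total $c$-length of $2k$ walks from $s$ to $s'$ that together contain $U_g$.

**Lemma 5.4.** *In time polynomial in the input size and $k$, one can find $2k$ such walks with total length at most $\frac32C_g(k)$.*

*Proof.* Let $Y$ consist of $U_g$ and $2k$ copies of $s$. After shortcutting and giving one copy of $s$ to each walk, an optimal family consists of $2k$ paths whose nonempty interiors partition $Y$.

Consider the edges of the complete graph on $Y\cup\{s,s'\}$ other than $ss'$. A base of the first matroid consists of a spanning tree of $Y\cup\{s'\}$ and any $2k$ edges from $s$ to $Y$. This is a direct sum of a graphic and a uniform matroid. The second matroid is defined by exchanging $s$ and $s'$. The optimal paths form a common base. By Property 2, we can find a common base $F$ of length at most $C_g(k)$.

Both $F-s$ and $F-s'$ are trees. Each component of $F[Y]$ is therefore joined by exactly one edge to $s$ and by exactly one edge to $s'$, and there are $2k$ components. So $F$ is connected and contains $2k$ edge-disjoint paths from $s$ to $s'$.

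The optimal paths, traversed in alternating directions, form a closed walk through all points. By Property 1, a shortest perfect matching $J$ of the odd vertices of $F$ has length at most $\frac12C_g(k)$. Remove the $2k$ paths from $F+J$. All remaining degrees are even, and every remaining component meets one of the paths, because $F+J$ is connected. Insert an Euler tour of each component in a path that it meets. ∎

We pair up these walks and interpolate heights. This gives $k$ *crossing loops*, namely loops that stay in the band, are based at its bottom, and reach its top. Together they visit $U_g$.

**Plans.** A *plan* consists of levels $b_g$ and integers $m=k_1\ge\dots\ge k_K\ge1$. Let $A_g\le\frac32C_g(k_g)$ be the total length of the $k_g$ crossing loops computed for band $g$. The plan is *$\Lambda$-feasible* if
$$\sum_{j=g}^K A_j\le\frac32\,k_g\,(\Lambda-2b_g)\qquad\text{for } g=1,\dots,K. \tag{3}$$

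**Lemma 5.5.** *There is a plan that is $\Lambda$-feasible for every $\Lambda\ge(1+\frac5K)T$.*

*Proof.* View the optimal tours as trajectories. For $2\le j\le K$, the $K$ candidates for the overlap $(b_j,b_j+\omega)$ are disjoint subintervals of $((j-1)D,jD)$. Choose $b_j$ so that the tours spend in the overlap at most a fraction $1/K$ of the total time that they spend in $((j-1)D,jD)$.

Let $\gamma_r$ be the largest $g$ such that tour $r$ meets $U_g$, and let $k_g$ be the number of tours with $\gamma_r\ge g$. Then $k_1=m$. Also $k_K\ge1$, since $U_K$ contains the vertices of height $R$. At its highest point, extend trajectory $r$ by a vertical move to the top of band $\gamma_r$ and back. This adds at most $4D$.

For $j\le\gamma_r$, record in order the visits of the extended trajectory to $U_j$ and its contacts with the bottom ($s$) and the top ($s'$) of band $j$. This gives a closed walk from $s$ through $s'$, whose $c$-length is at most the time spent in the interior of the band. It splits into two walks from $s$ to $s'$. Hence $C_j(k_j)$ is at most the total time that these $k_j$ extended trajectories spend in the interior of band $j$.

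Now sum over $j\ge g$. Only the $k_g$ tours with $\gamma_r\ge g$ contribute, and there are three terms.

- Each original trajectory spends at most $T-2b_g$ above height $b_g$.
- Time in the overlaps with $j>g$ is counted a second time. For the original trajectories, it totals at most $1/K$ of the time spent above $gD$. A tour that rises above $gD$ has $\gamma_r\ge g$, so this term is at most $k_gT/K$.
- Each extension is counted at most twice, which adds at most $8Dk_g$.

Since $8D\le4T/K$, we get
$$\sum_{j\ge g}C_j(k_j)\le k_g\Big(\big(1+\tfrac5K\big)T-2b_g\Big),$$
and (3) follows. ∎

**Trimming.** A plan controls only total lengths. The next lemma makes every individual crossing short.

**Lemma 5.6.** *A crossing loop of length $\ell$ in band $g$ can be replaced, in polynomial time, by one crossing loop, the* carrier, *and at most two* loose *loops within the band, with the same visits overall. The carrier has length at most $\frac{18}5D_g+4\omega$, and the new loops have total length at most $\frac65\ell+6\omega$.*

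*Proof.* Measure heights from the bottom of the band. For $0\le x<D_g$, let $\theta^-(x)$ and $\theta^+(x)$ be the first and the last time at height $x$. Let $\theta^-(D_g)=\theta^+(D_g)$ be one fixed time at the top. The function
$$\Gamma(x)=\theta^-(x)+\ell-\theta^+(x)$$
is non-decreasing, with $\Gamma(0)=0$ and $\Gamma(D_g)=\ell$.

To *detach* a window of heights $[x,x']$, remove the time intervals $[\theta^-(x),\theta^-(x')]$ and $[\theta^+(x'),\theta^+(x)]$, and replace each by a vertical move and a pause. The removed pieces have total length $\Gamma(x')-\Gamma(x)$. One leads from $x$ to $x'$ and the other leads back, so one pause joins them into a loose loop.

Put
$$\varphi=\min\Big\{1,\frac{\ell}{10D_g}\Big\}$$
and extend $\Gamma$ by $\Gamma(x+D_g)=\Gamma(x)+\ell$. The average of $\Gamma(x+\varphi D_g)-\Gamma(x)$ over $x\in[0,D_g)$ is $\varphi\ell$. Choose an $x$ at which the value is at least this average. The function is linear on each of polynomially many open intervals, so it suffices to test their midpoints. Detach $[x,x+\varphi D_g]$ modulo $D_g$, which consists of one or two windows.

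What remains is a crossing loop of length at most $(1-\varphi)\ell+2\varphi D_g+4\omega$. If $\varphi=1$, this is $2D_g+4\omega$. Otherwise $\ell=10\varphi D_g$, and
$$(1-\varphi)\ell+2\varphi D_g=2D_g\Big(\frac95-5\Big(\varphi-\frac35\Big)^2\Big)\le\frac{18}5D_g .$$
The total length of the new loops is at most $\ell+2\varphi D_g+6\omega\le\frac65\ell+6\omega$. ∎

Define the *weight* of a loop as its length plus $2\omega$, which pays for splicing it. We can now state the algorithm.

**Algorithm 1.** *Given an instance and $K$:*

(a) *Find the least $\Lambda\in\{2R,\,2R+D,\,2R+2D,\dots\}$ that has a $\Lambda$-feasible plan, and take such a plan. Set $B=\frac95\Lambda+12D$.*

(b) *Apply Lemma 5.6 to every crossing loop of the plan.*

(c) *Give the $k_g$ carriers of band $g$ to robots $1,\dots,k_g$, one each. Each robot splices its carriers together, from the lowest band up. Let $\beta_r$ be the total weight of the carriers of robot $r$.*

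(d) *Lay the loose loops end to end on a line, by decreasing band index, each as an interval as long as its weight. For $r=1,\dots,m$, give robot $r$ the next segment of length $B-\beta_r$.*

(e) *If the interval of a loop is divided among several robots, cut the loop in the same proportions and close each piece by a vertical move.*

(f) *Each robot splices the loops received in (d) and (e) into its loop from (c), and converts the result into a tour.*

*Proof of Theorem 5.3.* By Lemma 5.5, step (a) stops with
$$\Lambda\le\Big(1+\frac5K\Big)T+D\le\Big(1+\frac{11}{2K}\Big)T .$$
Since $T\le2|V|R$, it tries $\mathcal O(|V|K)$ values.

Each value can be tested by dynamic programming, because $A_g$ depends only on $g$, $b_g$, $b_{g+1}$, and $k_g$. For $g=K,\dots,1$ and each pair $(b_g,k_g)$, we store the least value of $\sum_{j\ge g}A_j$ over the choices for the higher bands that satisfy (3) for all indices at least $g$. There are at most $mK^2$ states. The other steps also take polynomial time.

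Step (c) is possible because the carrier of band $g$ passes through the height $b_{g+1}$. It gives each robot $r\le k_g$ a loop based at $0$ that passes through all heights of band $g$.

We next check step (d). We have $\sum_{j<g}D_j=b_g+(g-1)\omega$. By Lemma 5.6, the carriers of one robot in the bands below $g$ therefore weigh at most
$$\sum_{j<g}\Big(\frac{18}5D_j+6\omega\Big)\le\frac{18}5b_g+12(g-1)\omega. \tag{4}$$
Taking $g=K+1$ and using $\Lambda\ge2R$ shows that $\beta_r\le B$. So the segments in (d) have nonnegative length.

Let $W_g$ be the total weight of the loose loops in bands $g,\dots,K$. The loops produced from one crossing loop of length $\ell$ weigh at most $\frac65\ell+12\omega$ in total. Together with (3) and (4), this gives
$$
\begin{aligned}
\sum_{r\le k_g}\beta_r+W_g
&\le k_g\Big(\frac{18}5b_g+12(g-1)\omega\Big)+\frac65\sum_{j\ge g}A_j+12(K-g+1)\,\omega\,k_g\\
&\le k_g\Big(\frac{18}5b_g+\frac95(\Lambda-2b_g)+12K\omega\Big)=k_gB .
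\end{aligned}
$$
Thus the loose loops of band $g$ all fall within the segments of robots $1,\dots,k_g$. These robots pass through all heights of that band, so step (f) is possible and every vertex is visited.

The carriers of a robot and its segment in (d) account for length at most $B$. In addition, it receives at most two pieces of divided loops. Each piece needs a vertical move of length at most $2D$ and two pauses of total length $2\omega\le2D$. The makespan is therefore at most
$$B+8D=\frac95\Lambda+20D\le\frac95\Big(1+\frac{11}{2K}\Big)T+\frac{10}KT\le\Big(\frac95+\frac{20}K\Big)T. \qquad ∎$$

Property 3 now yields the following.

**Corollary 5.7.** *For every $\varepsilon>0$, the modular mTSP with $\delta\le\lceil20/\varepsilon\rceil^{-2}$ has a $(\frac95+\varepsilon)$-approximation algorithm whose running time is polynomial in the input size and $1/\varepsilon$.*

The same conclusion holds with $2\Delta/R$ in place of $\delta$. The modules may thus take arbitrarily long to cover, provided that their diameters are small.

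## 6 Comparison of the bounds

The table reports the values of the formulas above as $\delta\to0$, rounded to three decimals. They are worst-case factors, not experimental measurements.

| | $m=2$ | $m=3$ | $m=5$ | $m=10$ | $m\to\infty$ |
|---|---|---|---|---|---|
| Exact price of $q=1$ | 1.333 | 1.421 | 1.487 | 1.535 | 1.582 |
| Exact price of $q=2$ | 1.000 | 1.200 | 1.339 | 1.453 | 1.582 |
| Algorithm of [9] | 2.000 | 2.167 | 2.300 | 2.400 | 2.500 |
| Corollary 5.2 | 1.800 | 1.889 | 1.957 | 2.006 | 2.055 |
| Corollary 5.7, as $\varepsilon\to0$ | 1.800 | 1.800 | 1.800 | 1.800 | 1.800 |

For large teams, Corollary 5.2 improves on [9] already when $\delta\le0.19$. Corollary 5.7 needs much deeper environments, and we have not optimized its error term.

## 7 Conclusions and future work

In this paper, we have determined the exact worst-case price of allowing at most $q$ of $m$ robots to cover each module of a deep linear modular environment. With one doorway per module there is no loss in the limit [15]. With two doorways, the loss is already the largest possible, $\rho(m,q)$. We have also shown that sufficiently deep environments admit a $(\frac95+\varepsilon)$-approximation for any number of robots and doorways.

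We do not know whether $\frac95$ can be lowered to the factor $\frac32$ available with one doorway. Another open question is the exact price in buildings with a fixed number of staircases that all take the same time between consecutive floors, since our grid uses $2m$ of them.

## References

[1] M. Alimi and M. Ruderer. Improved approximation algorithms for Multi-Path TSP and Ordered TSP. arXiv:2611.29809, 2026.

[2] E. M. Arkin and R. Hassin. The $k$-path tree matroid and its applications to survivable network design. *Discrete Optimization*, 5(2), 2008.

[3] A. Balakrishnan, T. L. Magnanti, and P. Mirchandani. Designing hierarchical survivable networks. *Operations Research*, 46(1), 1998.

[4] A. Becker and A. Paul. A framework for vehicle routing approximation schemes in trees. In *Proc. WADS*, 2019.

[5] B. A. Berendsohn, H. Kim, and L. Kozma. Balanced TSP partitioning. arXiv:2504.10657, 2025.

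[6] J. Blauth, V. Traub, and J. Vygen. Improving the approximation ratio for capacitated vehicle routing. *Mathematical Programming*, 197, 2023.

[7] N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical Report 388, Carnegie Mellon University, 1976. Found independently by A. I. Serdyukov, 1978.

[8] J. Edmonds. Matroid intersection. *Annals of Discrete Mathematics*, 4, 1979.

[9] G. N. Frederickson, M. S. Hecht, and C. E. Kim. Approximation algorithms for some routing problems. *SIAM Journal on Computing*, 7(2), 1978.

[10] A. M. Frieze. An extension of Christofides heuristic to the $k$-person travelling salesman problem. *Discrete Applied Mathematics*, 6(1), 1983.

[11] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1), 1985.

[12] A. R. Karlin, N. Klein, and S. Oveis Gharan. A (slightly) improved approximation algorithm for metric TSP. In *Proc. STOC*, 2021.

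[13] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6(1), 1959.

[14] G. F. Newell and C. F. Daganzo. Design of multiple-vehicle delivery tours I: A ring-radial network. *Transportation Research Part B*, 20(5), 1986.

[15] M. Salaris, A. Riva, and F. Amigoni. Multirobot coverage of linear modular environments. arXiv:2001.02906, 2020.
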